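\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{On stochastic Hodgkin-Huxley neurons under strong noise: a sharp transition from quiet behaviour to regular spiking, and a lower bound for the back-driving force in circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Hodgkin-Huxley neurons with input $\vartheta\,dt+dX_t$, where $X$ is an Ornstein-Uhlenbeck process with volatility $\sigma$ and back-driving force $\tau$. Following H\"opfner, spikes are upcrossings of $m$ over $h$, counted with a fixed dead time $\delta_0>0$. In stationary regime, as $\tau\to\infty$ with $\sigma^2/\tau$ above a large constant, there is a sharp transition at $\sigma=\kappa\tau^{3/2}$. Below it the neuron is quiet, and above it the interspike times concentrate at $\delta_0$. We characterize $\kappa\in(7,36)$, which depends neither on $\vartheta$ nor on $\delta_0$, and find the exact exponent of the mean waiting time on this scale. H\"opfner's conjecture that regularly spiking parameters exist follows, although for unphysiological noise and by another mechanism than the intended one. Finally, consider a circuit with bounded interaction, started from independent stationary neurons. Over a fixed time interval its spike trains can differ appreciably from those of uncoupled neurons only if $1+\tau\ge\mathrm{const}\cdot\sigma^2$. This order is optimal in the class of bounded inputs.
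\end{abstract}

\section{Introduction}

Fluctuating input can silence a neuron as well as excite it. Tuckwell and Jost \cite{TJ} study how weak white noise interrupts repetitive firing in the Hodgkin-Huxley model. Pyragas, Novi\v{c}enko and Tass \cite{PNT} use averaging to explain the suppression of spikes by a fast periodic current. Koo, Lee and Sepulchre \cite{KLS} describe a loss of excitability under intrinsic noise in a memristive model. For Hodgkin-Huxley neurons driven by increments of an Ornstein-Uhlenbeck process, H\"opfner, L\"ocherbach and Thieullen \cite{HLT1,HLT2} prove Harris recurrence, and show that both spikes and spikeless intervals recur. These theorems are qualitative and do not distinguish between regimes of firing.

H\"opfner \cite{H} introduces two events which do make such a distinction, \emph{quiet behaviour} and \emph{regular spiking}. His simulations indicate that the signal $\vartheta$ selects between them when the volatility $\sigma$ is small enough in relation to the back-driving force $\tau$. On this basis he builds circuits whose neurons switch one another between the two states. He expects stronger noise to produce irregular activity \cite[Remark 6.8]{H}. The existence of parameters for which the long run law of the interspike times meets his criteria of regularity is left as a conjecture \cite[Conjecture 8.2]{H}.

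Our purpose is to determine how much noise this picture can tolerate, and what replaces it beyond that level. All neurons below are stationary up to time $0$, and spikes are counted as in \cite{H}, with a fixed dead time $\delta_0>0$.
\begin{enumerate}[i)]
\item If $\sigma^2/(1+\tau)\to\infty$, the law of the spike train on a fixed time interval ceases to depend on any bounded input. The neurons of a circuit then decouple (Theorem~\ref{thm:circuit}). If $\sigma^2/(1+\tau)\to0$, the gating variables follow the deterministic equations, and suitable bounded inputs control the spikes (Proposition~\ref{prop:weak}).
\item Let $\tau\to\infty$, with $\sigma^2/\tau$ above a large constant. There is a number $\kappa\in(7,36)$ such that, for every signal and with probability tending to one, the neuron is quiet if $\limsup\sigma\tau^{-3/2}<\kappa$, and regularly spiking if $\liminf\sigma\tau^{-3/2}>\kappa$ (Theorems~\ref{thm:quiet} and~\ref{thm:regular}).
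\item If $\tau\to\infty$ and $\sigma\sim10\sqrt2\,a\,\tau^{3/2}$ with $0<a<\infty$, the mean interspike time equals
\[
\delta_0+\tau^{\chi(a)-1+o(1)} ,
\]
where $\chi$ is defined in \eqref{eq:chi} from the standard Ornstein-Uhlenbeck process (Theorem~\ref{thm:exponent}).
\end{enumerate}
In particular, Conjecture 8.2 of \cite{H} holds for every signal, and raising $\tau$ at fixed $\sigma$ can destroy regular spiking.

Two effects determine $\kappa$. The first comes from the asymmetry of the rate functions. The gates $m$ and $n$ open at rates which are linear in the voltage, but close at exponential rates. Under strong noise each negative excursion of the voltage therefore resets them, and during a positive excursion they record only its area. A spike needs an area of order $\log\tau$. The second effect is a feedback. The channels conduct during positive excursions only, which lowers the mean voltage by an amount comparable to its standard deviation and makes large areas rarer. We identify this shift by averaging, after subtracting the integrated fast input from the voltage as in \cite{PNT}. The shift grows with the noise, so uniqueness of the transition needs an argument of its own.

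The scope of these results should be kept in mind. The voltages in ii) and iii) lie far outside the physiological range. The regular spiking which we find is paced by the dead time, not by a periodic orbit. We prove nothing about the particular parameter values simulated in \cite{H}, nor about persistence of oscillations under weak noise.

Section~\ref{sec:model} fixes the setting. Section~\ref{sec:exc} relates spikes to excursions of the noise. Sections~\ref{sec:quiet} and~\ref{sec:regular} treat the two sides of the transition, and Section~\ref{sec:circuits} treats circuits. The appendix Sections~\ref{app:ou} and~\ref{app:const} contain the estimates for the Ornstein-Uhlenbeck process and the analysis of $\kappa$.

\section{Stochastic Hodgkin-Huxley neurons with bounded input}\label{sec:model}

The neuron is governed by
\begin{equation}\label{eq:HH}
\begin{aligned}
dX_t&=-\tau X_t\,dt+\sigma\,dW_t,\\
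dV_t&=A_t\,dt+dX_t-F(V_t,n_t,m_t,h_t)\,dt,\\
dj_t&=[\alpha_j(V_t)(1-j_t)-\beta_j(V_t)j_t]\,dt,\qquad j\in\{n,m,h\},
\end{aligned}
\end{equation}
with $n,m,h\in[0,1]$. As in \cite{H},
\[
F(v,n,m,h)=36n^4(v+12)+120m^3h(v-120)+0.3(v-10.6),
\]
\begin{align*}
\alpha_n(v)&=\frac{0.1-0.01v}{e^{1-0.1v}-1},&
\alpha_m(v)&=\frac{2.5-0.1v}{e^{2.5-0.1v}-1},&
\alpha_h(v)&=0.07e^{-v/20},\\
\beta_n(v)&=0.125e^{-v/80},&
\beta_m(v)&=4e^{-v/18},&
\beta_h(v)&=\frac1{e^{3-0.1v}+1}.
\end{align*}
Note that $\beta_h\le1$. From $x^+\le x/(1-e^{-x})\le x^++1$ we also get
\begin{equation}\label{eq:rates}
\frac{v-25}{10}\le\alpha_m(v)\le\frac{v^+}{10}+1,\qquad
\frac{v-25}{100}\le\alpha_n(v)\le\frac{v^+}{100}+1 .
\end{equation}

For a constant signal $A\equiv\vartheta>0$, the process $(V,n,m,h,X)$ and its chains of path segments of any fixed length are positive Harris recurrent \cite[Theorem 3.1]{H}. There is thus a stationary version indexed by $t\in\mathbb R$, which is ergodic along every grid. We write $Q^{(\vartheta,\tau,\sigma)}_\mu$ for its law.

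Fix $\vartheta>0$ and $\bar A\ge\vartheta$. \emph{Throughout, the neuron is in stationary regime with signal $\vartheta$ for $t\le0$. For $t>0$ its input $A$ is any predictable process with $|A|\le\bar A$.} The filtration contains the past before time $0$, and $W$ is a Brownian motion with respect to it. ``Constant signal'' means that $A\equiv\vartheta$ also for $t>0$.

Fix $\delta_0>0$. Spike times $t_j$ and their ends $e_j$ are given by $e_0=0$ and
\[
t_j=\inf\{t>e_{j-1}:m_t>h_t\},\qquad e_j=\inf\{t>t_j+\delta_0:m_t<h_t\}.
\]
Let $N_T$ count the spike times in $(0,T]$. The event of quiet behaviour up to time $T$ \cite[Definition 4.1]{H} contains $\{N_T=0\}$, which is all we need to know about it. Let $\Delta(T)$ be the median of the interspike times observed up to $T$. Let $\mathtt r(\alpha,T)$ be the distance between their upper and lower $\alpha$-quantiles, divided by $\Delta(T)$. Regular spiking \cite[Definition 5.1]{H} is the event $R(T)$ on which
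\begin{equation}\label{eq:R}
\begin{gathered}
N_T>20,\qquad |N_T\Delta(T)/T-1|\le0.05,\\
\mathtt r(0.05,T)\le0.3,\qquad \mathtt r(0.1,T)\le0.2,\qquad \mathtt r(0.25,T)\le0.1 .
\end{gathered}
\end{equation}
For constant signal, $H$ denotes the almost sure limit of the empirical laws of the interspike times, and $\bar\Delta=\lim t_k/k=(\lim N_t/t)^{-1}$ is the mean interspike time \cite[Propositions 3.2 and 3.4]{H}. Our estimates apply to all limit points of these sequences.

We describe the noise by
\begin{equation}\label{eq:scaling}
s=\frac{\sigma}{\sqrt{2\tau}},\qquad a=\frac{s}{10\tau}=\frac{\sigma}{10\sqrt2\,\tau^{3/2}},\qquad X_t=s\,\xi_{\tau t}.
\end{equation}
Here $(\xi_u)_{u\in\mathbb R}$ is the stationary solution of $d\xi=-\xi\,du+\sqrt2\,dB$. It is reversible, and its marginal is the standard normal density $\varphi$.

Limits are taken along sequences of pairs $(\tau,\sigma)$, with $\vartheta,\bar A,\delta_0$ and the horizon $T$ fixed. In Sections~\ref{sec:exc}--\ref{sec:regular}, $\tau\to\infty$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(\tau^{-p})$ for every $p$. All estimates are uniform in the input $A$.

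\section{Spikes and excursions of the noise}\label{sec:exc}

\subsection{Excursion areas and the critical constant}

For a level $b\in\mathbb R$, the area of the current excursion of $\xi$ above $b$ is
\[
J^b_u=\int_{g}^u(\xi_v-b)\,dv,\qquad g=\sup\{v\le u:\xi_v\le b\}.
\]
First passage areas of the Ornstein-Uhlenbeck process are studied in \cite{KM}. We need only their exponential decay rate, which is the principal eigenvalue
\begin{equation}\label{eq:c}
c(b)=\inf\left\{\frac{\int f'(x)^2\varphi(x)\,dx}{\int(x-b)f(x)^2\varphi(x)\,dx}\ :\ 0\ne f\in C_c^\infty(b,\infty)\right\}.
\end{equation}
The feedback through the conductances is described by
\[
\gamma(x)=120(1-e^{-x})^3+36(1-e^{-x/10})^4,\qquad
\Psi(a,b)=E\big[\gamma(aJ^b_0)\,(\xi_0-b)^+\big].
\]

\begin{proposition}\label{prop:const}
\begin{enumerate}[a)]
\item The function $c$ is positive and smooth on $\mathbb R$.
\item For $a>0$, the function $b\mapsto\Psi(a,b)-0.3\,b$ is strictly decreasing on $[0,\infty)$ and has a zero $b_a\in(0,9/4)$.
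\item There is a number $a_*$ such that
\begin{equation}\label{eq:chi}
\chi(a):=c(b_a)/a
\end{equation}
is larger than $1$ for $a<a_*$, equal to $1$ for $a=a_*$, and smaller than $1$ for $a>a_*$. The constant $\kappa:=10\sqrt2\,a_*$ satisfies $7<\kappa<36$.
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{app:const}. We put $\chi(0)=\infty$ and $\chi(\infty)=0$. The next lemma is proved by standard methods in Section~\ref{app:ou}.

\begin{lemma}\label{lem:ou}
Fix $b\in\mathbb R$.
\begin{enumerate}[a)]
\item Let $f_u=f(\xi_u,J^b_u)$, where $f$ is measurable and $|f(x,y)|\le C(1+|x|)$. For all $\varepsilon,p>0$, as $u\to\infty$,
\[
P\Big(\sup_{v\le u}\Big|\int_0^v(f_r-Ef_0)\,dr\Big|>\varepsilon u\Big)=O(u^{-p}).
\]
\item On any given interval of length $\tau^{O(1)}$ the following hold w.o.p.: $|\xi|\le(\log\tau)^{2/3}$; $|\xi_u-\xi_v|\le\tau^{-1/4}$ whenever $|u-v|\le1/\tau$; and $\xi$ visits $(-\infty,b]$ in every subinterval of length $\log^2\tau$.
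\item Fix $\rho,\theta>0$ and let $u=\tau^{\rho+o(1)}$. The event $\{\sup_{0\le v\le u}J^b_v>\theta\log\tau\}$ has probability at most $\tau^{\rho-\theta c(b)+o(1)}$. If $\theta c(b)<\rho$, it holds w.o.p.
\end{enumerate}
\end{lemma}

\subsection{Gating variables and mean voltage}

Put $w_t=V_t/s$ and $z_t=w_t-\xi_{\tau t}$. By \eqref{eq:HH}, $z$ is absolutely continuous, and
\begin{equation}\label{eq:z}
\dot z_t=-(0.3+\Gamma_t)\,w_t+\frac{A_t-I_t}{s},\qquad \Gamma_t=120m_t^3h_t+36n_t^4\in[0,156],
\end{equation}
where $I_t=F(0,n_t,m_t,h_t)$ satisfies $|I_t|\le15000$.

\begin{lemma}\label{lem:K}
There is an absolute constant $K\ge3$ such that, if $s\ge15000+\bar A$, then $|z|\le K$ w.o.p.\ on every fixed bounded interval.
\end{lemma}

\begin{proof}
By \eqref{eq:z}, $\frac d{dt}|z_t|\le-0.3|z_t|+157|\xi_{\tau t}|+1$. Integrate from a time which tends to $-\infty$. Stationarity in the past gives
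\[
|z_t|\le\int_{-\infty}^te^{-0.3(t-r)}\big(157|\xi_{\tau r}|+1\big)\,dr .
\]
Fix an integer $i$. Since $E|\xi_0|<1$, Lemma~\ref{lem:ou}~a) shows that w.o.p.\ $\int_{i-k}^i|\xi_{\tau r}|\,dr\le k$ for all integers $k\ge1$ simultaneously. Then $|z_t|\le K:=\sum_{k\ge1}158\,k\,e^{-0.3(k-2)}$ on $[i-1,i]$.
\end{proof}

Write $\ell=\tau^{-1}\log^2\tau$.

\begin{lemma}\label{lem:gates}
Assume $s\ge\sqrt\tau$. Fix $\varepsilon>0$ and $b$ with $|b|\le K+1$. W.o.p.\ the following holds for all $t$ in a fixed bounded interval, with $J=J^b_{\tau t}$.
\begin{enumerate}[a)]
\item If $w_t\le-\tau^{-1/8}$, then $n_t,\,m_t,\,1-h_t\le\tau^{-3}$. Such a time occurs in every interval $[t-\ell,t]$, and always $1-h_t\le2\ell$.
\item If $z_t\le-b-\varepsilon$, then
\[
1-m_t\ge(1-2\ell)e^{-aJ},\qquad 1-n_t\ge(1-2\ell)e^{-aJ/10}.
\]
\item If $z_t\ge-b+\varepsilon$, then
\[
1-m_t\le e^{-aJ}+\tau^{-3},\qquad 1-n_t\le e^{-aJ/10}+\tau^{-3},\qquad h_t\le e^{-J/(2\tau\log\tau)}+\tau^{-3}.
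\]
\end{enumerate}
\end{lemma}

\begin{proof}
We work on the events of Lemma~\ref{lem:K} and of Lemma~\ref{lem:ou}~b) with level $-K-1$, over a slightly larger interval. For large $\tau$, \eqref{eq:z} then gives $|\dot z|\le\log\tau$.

1) Suppose $w_t\le-\tau^{-1/8}$. On $[t-\tau^{-2},t]$ we have $w\le-\tau^{-1/8}/2$, hence $V\le-\tau^{3/8}/2$. There $\beta_n,\beta_m,\alpha_h\ge\tau^4$ and $\alpha_n,\alpha_m,\beta_h\le1$. So each of $n_t$, $m_t$, $1-h_t$ is at most $e^{-\tau^2}+\tau^{-4}$. Every interval of length $\ell$ contains a time $r$ with $\xi_{\tau r}\le-K-1$, and then $w_r\le-1$. Since $1-h$ grows at rate at most $1$, a) follows.

2) Let $g$ be the last time $r\le t$ with $\xi_{\tau r}\le b$. Then $t-g\le\ell$, so $z$ varies by less than $\varepsilon/2$ on $[g,t]$. Moreover
\[
J=\tau\int_g^t(\xi_{\tau r}-b)\,dr\le\tau(t-g)\log\tau .
\]
In case b), $w_g\le-\varepsilon/2$, so $m_g,n_g\le\tau^{-3}$. On $(g,t]$ we have $V_r^+\le s(\xi_{\tau r}-b)$. By \eqref{eq:rates} and \eqref{eq:scaling},
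\[
\int_g^t\alpha_m(V_r)\,dr\le aJ+\ell,\qquad\int_g^t\alpha_n(V_r)\,dr\le aJ/10+\ell .
\]
Now use $\frac d{dt}(1-j)\ge-\alpha_j(1-j)$ for $j=m,n$.

3) In case c) we may assume $g<t$. On $[g,t]$ we have $V_r\ge s(\xi_{\tau r}-b)+\varepsilon s/2$. By \eqref{eq:rates}, the two integrals in step 2) are at least $aJ$ and $aJ/10$. Also $\beta_m,\beta_n,\alpha_h\le\tau^{-3}$ and $\beta_h\ge1/2$ on $[g,t]$. Integrating the three gating equations gives c).
\end{proof}

\begin{lemma}\label{lem:avg}
If $a\to a_0\in(0,\infty)$, then for every $\varepsilon>0$, w.o.p.\ $|z_t+b_{a_0}|\le3\varepsilon$ for all $t\in[0,T]$.
\end{lemma}

\begin{proof}
We may assume $\varepsilon<\min(1,b_{a_0})$. Put
\[
f^b_u=0.3(\xi_u-b)+\gamma(a_0J^b_u)(\xi_u-b)^+,\qquad\text{so that}\qquad Ef^b_0=\Psi(a_0,b)-0.3\,b .
\]
We work w.o.p.\ on $[-T',T]$, with a constant $T'$ to be chosen. Note that $\sup_{x\ge0}|\gamma(ax)-\gamma(a_0x)|\to0$. Also $\Gamma_tw_t^-=o(1)$ uniformly in $t$, by Lemma~\ref{lem:gates}~a) and $|w|\le\log\tau$.

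1) Take $b=b_{a_0}-\varepsilon$, so that $d:=Ef_0^b>0$. Whenever $z_t\ge-b+\varepsilon$, we have $w_t\ge\xi_{\tau t}-b$. By Lemma~\ref{lem:gates}~a) and c) we then also have $\Gamma_t\ge\gamma(a_0J^b_{\tau t})-o(1)$. At such times \eqref{eq:z} yields
\[
\dot z_t\le-f^b_{\tau t}+o(1)\,(1+|\xi_{\tau t}|).
\]
By Lemma~\ref{lem:ou}~a), it follows that
\[
z_{t}-z_{r}\le-d\,(t-r)+\varepsilon
\]
for every interval $[r,t]\subset[-T',T]$ on which $z\ge-b+\varepsilon$. Choose $T'>(2K+1)/d$. Since $|z|\le K$, the process $z$ is below $-b+\varepsilon$ somewhere in $[-T',0]$. Afterwards it cannot exceed $-b+2\varepsilon=-b_{a_0}+3\varepsilon$.

2) Take $b=b_{a_0}+\varepsilon$, so that $Ef_0^b<0$. Whenever $z_t\le-b-\varepsilon$, we have $w_t\le\xi_{\tau t}-b$, and $\Gamma_t\le\gamma(a_0J^b_{\tau t})+o(1)$ by Lemma~\ref{lem:gates}~b). Hence $\dot z_t\ge-f^b_{\tau t}-o(1)(1+|\xi_{\tau t}|)$. The argument of step 1) gives $z\ge-b_{a_0}-3\varepsilon$ on $[0,T]$.
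\end{proof}

We can now read off spikes from the noise alone.

\begin{proposition}\label{prop:crit}
Assume $s\ge\sqrt\tau$ and $a\to a_0\in[0,\infty]$. Fix $0<\rho<\infty$.
\begin{enumerate}[a)]
\item If $\rho<\chi(a_0)$, there are $b\in\mathbb R$ and $\theta>0$ with $\theta c(b)>\rho$ such that w.o.p., for all $t\in[0,T]$,
\begin{equation}\label{eq:nec}
m_t\ge h_t\quad\Longrightarrow\quad J^b_{\tau t}>\theta\log\tau .
\end{equation}
\item If $\rho>\chi(a_0)$, there are $b\in\mathbb R$ and $\theta>0$ with $\theta c(b)<\rho$ such that w.o.p., for all $t\in[0,T]$,
\begin{equation}\label{eq:suf}
J^b_{\tau t}>\theta\log\tau\quad\Longrightarrow\quad m_t>h_t .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
a) If $a_0>0$, take $b=b_{a_0}-4\varepsilon$ and $\theta=(1-\varepsilon)/a_0$ with $\varepsilon$ small. If $a_0=0$, take $b=-K-1$, $\varepsilon=1$ and $\theta$ large. In both cases $\theta c(b)>\rho$ and $a_0\theta<1$. By Lemma~\ref{lem:avg} or Lemma~\ref{lem:K}, w.o.p.\ $z\le-b-\varepsilon$ on $[0,T]$. If $m_t\ge h_t$, Lemma~\ref{lem:gates}~a) and b) give $(1-2\ell)e^{-aJ}\le2\ell$. Thus $aJ\ge(1-o(1))\log\tau$, which proves \eqref{eq:nec}.

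b) If $a_0<\infty$, take $b=b_{a_0}+4\varepsilon$ and $\theta=(1+\varepsilon)/a_0$ with $\varepsilon$ small. If $a_0=\infty$, take $b=K+1$, $\varepsilon=1$ and $\theta$ small. Now $\theta c(b)<\rho$ and $a_0\theta>1$, and w.o.p.\ $z\ge-b+\varepsilon$ on $[0,T]$. If $J>\theta\log\tau$, Lemma~\ref{lem:gates}~c) gives $1-m_t=o(1/\tau)$ and $1-h_t\ge\theta/(3\tau)$.
\end{proof}

\section{Quiet behaviour below the transition}\label{sec:quiet}

\begin{theorem}\label{thm:quiet}
There is a constant $C_0$, depending only on $\bar A$, with the following property. Suppose that
\[
\tau\to\infty,\qquad\sigma^2\ge C_0\,\tau,\qquad\limsup\sigma\tau^{-3/2}<\kappa .
\]
Then, with probability tending to one, $m_t<h_t$ for all $t\in[0,T]$. In particular $N_T=0$, and the neuron is quiet. If $\sigma=o(\tau^{3/2})$, this holds w.o.p.
\end{theorem}

\begin{proof}
Passing to subsequences, we may assume that $a\to a_0<a_*$, and that one of the following two cases holds throughout.

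1) Let $s\ge\sqrt\tau$. By Proposition~\ref{prop:const} we can choose $\rho\in(1,\chi(a_0))$. By \eqref{eq:nec} and Lemma~\ref{lem:ou}~c) with $u=\tau T$, the probability that $m\ge h$ somewhere in $[0,T]$ is $O(\tau^{1-\rho})$. If $a_0=0$, then $\rho$ may be arbitrarily large.

2) Let $\sqrt{C_0/2}\le s\le\sqrt\tau$. A single excursion need not reset the gates, so we use many. Divide the time axis into windows of length $\eta=1/(20(K+1)s)$, and put $q=\frac12P(\xi_0\le-K-1)$. There are $O(\sqrt\tau)$ windows meeting $[-1,T]$, and $\tau\eta\ge\sqrt\tau/(20(K+1))$. By Lemmas~\ref{lem:ou}~a) and~\ref{lem:K}, w.o.p.\ each of these windows has three properties: $|z|\le K$; the average of $|\xi_{\tau t}|$ is at most $1$; and $\xi_{\tau t}\le-K-1$, hence $V_t\le-s$, for a fraction at least $q$ of the time. Integrals over one window therefore satisfy
\[
\int\alpha_m(V_t)\,dt\le\frac1{20},\qquad\int\beta_h(V_t)\,dt\le\frac1{20},\qquad
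\int\min(\beta_m,\alpha_h)(V_t)\,dt\ge0.07\,q\,\eta\,e^{s/20}.
\]
The last bound exceeds $\log20$ if $C_0$ is large. At the end of each window, $m$ and $1-h$ are then at most $1/10$. They stay below $3/20$ during the next window.
\end{proof}

\section{Regular spiking above the transition}\label{sec:regular}

\begin{theorem}\label{thm:regular}
Suppose that $\tau\to\infty$ and $\liminf\sigma\tau^{-3/2}>\kappa$.
\begin{enumerate}[a)]
\item For every fixed $T\ge25\,\delta_0$, the event $R(T)$ holds w.o.p.
\item For constant signal, $\bar\Delta\to\delta_0$, and $H$ converges weakly to the point mass at $\delta_0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:exponent}
Suppose that $\tau\to\infty$ and $a\to a_0\in(0,\infty)$. For constant signal,
\[
\frac{\log(\bar\Delta-\delta_0)}{\log\tau}\longrightarrow\chi(a_0)-1 .
\]
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:regular} and~\ref{thm:exponent}]
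Passing to subsequences, we may assume that $a\to a_0\in(0,\infty]$.

1) Let $\rho>\chi(a_0)$ and $\eta=\tau^{\rho-1}$. Call a cell $(i\eta,(i+1)\eta)$ \emph{good} if $m-h$ takes both a positive and a negative value in it, and \emph{bad} otherwise. Positive values are supplied by \eqref{eq:suf} and Lemma~\ref{lem:ou}~c), and negative values by Lemma~\ref{lem:gates}~a). So if $\rho<1$, w.o.p.\ all cells in a fixed bounded interval are good. For constant signal, stationarity extends these implications to intervals of polynomial length. In that case, for any $\rho>\chi(a_0)$, the probability $q_\tau$ that a given cell is bad is $O(\tau^{-p})$ for every $p$.

We have $m\ge h$ on $(t_j+\delta_0,e_j)$ and $m\le h$ on $(e_j,t_{j+1})$. Cells contained in either interval are bad. Hence
\begin{equation}\label{eq:gap}
\delta_0\le t_{j+1}-t_j\le\delta_0+4\eta+\eta\cdot\#\{\text{bad cells in }(t_j,t_{j+1})\}.
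\end{equation}
For constant signal, sum over $j$ and use the ergodic theorem to get
\begin{equation}\label{eq:upper}
\bar\Delta\le\frac{\delta_0+4\eta}{1-q_\tau}\le\delta_0+5\eta
\end{equation}
for large $\tau$. This is the upper bound in Theorem~\ref{thm:exponent}.

2) If $a_0>a_*$, we can take $\rho<1$, so that $\eta\to0$. W.o.p.\ $t_1\le\eta$, and by \eqref{eq:gap} all interspike times which begin in $[0,T]$ lie in $[\delta_0,\delta_0+4\eta]$. Then
\begin{equation}\label{eq:count}
\frac{T}{\delta_0+4\eta}-1\le N_T\le\frac T{\delta_0}+1 ,
\end{equation}
and \eqref{eq:R} follows for $T\ge25\delta_0$ and large $\tau$. Next, $H$ is carried by $[\delta_0,\infty)$, and by Fatou's lemma its mean is at most $\bar\Delta$. With \eqref{eq:upper}, this proves Theorem~\ref{thm:regular}.

3) It remains to prove the lower bound in Theorem~\ref{thm:exponent}. Let now $0<\rho<\chi(a_0)$ and $\eta=\tau^{\rho-1}$, and take $b,\theta$ from Proposition~\ref{prop:crit}~a). Call an interval $[i,i+1]$ \emph{faulty} if at some time $t$ in it \eqref{eq:nec} fails or $|\xi_{\tau t}|>\log\tau$. Discard every index $j$ for which $[t_j,t_j+\delta_0+\eta]$ meets a faulty interval. Faulty intervals have long run frequency $O(\tau^{-p})$ for every $p$. Each of them discards $O(1+\eta)$ indices, and $\bar\Delta\le\tau^{O(1)}$ by step 1). So the upper density of the discarded indices tends to $0$ as $\tau\to\infty$.

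Let $B_j$ be the event that $\xi_{\tau t}\le b$ for some $t\in[t_j+\delta_0/2,\,t_j+\delta_0]$, and that
\[
J^b_{\tau t}\le\theta\log\tau\qquad\text{for all }t\in[t_j+\delta_0,\,t_j+\delta_0+\eta].
\]
It depends only on the noise after time $t_j+\delta_0/2$. Condition on the past at the stopping time $t_j$. If $|\xi_{\tau t_j}|\le\log\tau$, the conditional law of $\xi_{\tau(t_j+\delta_0/2)}$ is within $o(1)$ of the standard normal law in total variation. By Lemma~\ref{lem:ou}~b) and c), $B_j$ then has conditional probability $1-o(1)$, uniformly in $j$.

The event $B_j$ is determined by time $t_{j+k}$, where $k=\lceil1+\eta/\delta_0\rceil$. Apply the strong law for bounded martingale differences along the residue classes modulo $k$. For large $\tau$, it shows that in the long run at least half of all indices are not discarded and satisfy $B_j$. For these, \eqref{eq:nec} gives $m<h$ on $[t_j+\delta_0,t_j+\delta_0+\eta]$, hence $t_{j+1}-t_j\ge\delta_0+\eta$. Thus $\bar\Delta\ge\delta_0+\eta/2$.
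\end{proof}

Conjecture 8.2 of \cite{H} asks for triplets $(\vartheta,\tau,\sigma)$ with two properties. The three quantile ratios in \eqref{eq:R}, computed from $H$, should be smaller than $0.3$, $0.2$ and $0.1$. The product of the median of $H$ and the firing rate $\lim N_t/t$ should differ from $1$ by less than $0.05$.

\begin{corollary}\label{cor:conj}
Fix any $\vartheta>0$ and $\delta_0>0$.
\begin{enumerate}[a)]
\item Both properties hold whenever $\tau$ is large enough and $\sigma\ge36\,\tau^{3/2}$.
\item For $T\ge25\delta_0$ and $\sigma\to\infty$,
\[
Q_\mu^{(\vartheta,\sqrt\sigma,\sigma)}(R(T))\to1,\qquad Q_\mu^{(\vartheta,\sigma,\sigma)}(R(T))\to0 .
\]
So for large $\sigma$ the probability of regular spiking is not an increasing function of $\tau$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:regular}~b), the ratios tend to $0$ and the product tends to $1$. Part b) follows from Theorems~\ref{thm:regular}~a) and~\ref{thm:quiet}.
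\end{proof}

In \cite{H} the firing rate is written as $E_\mu(N_1)$. By \eqref{eq:count}, part a) also holds with this expectation in place of $\lim N_t/t$, provided $\delta_0<0.05$.

\section{Circuits: a lower bound for the back-driving force}\label{sec:circuits}

Consider $N$ neurons \eqref{eq:HH} with the same pair $(\tau,\sigma)$ and independent Brownian motions. Up to time $0$ they are independent and stationary with signal $\vartheta$. Afterwards neuron $i$ receives an input $A^{(i)}$ which is bounded by $\bar A$ and predictable in the joint filtration. This covers the interaction of \cite[Section 6]{H}, where $A^{(i)}$ is a bounded function of the past spikes of neuron $i-1$. Only the initial law differs from the one simulated there.

\begin{theorem}\label{thm:circuit}
For every $\varepsilon>0$ there is a constant $C=C(\varepsilon,N,T,\vartheta,\bar A)$ such that, whenever
\[
\sigma^2\ge C\,(1+\tau),
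\]
the joint law of the $N$ spike trains on $[0,T]$ is within $\varepsilon$, in total variation, of the law of $N$ independent spike trains under $Q_\mu^{(\vartheta,\tau,\sigma)}$.
\end{theorem}

\begin{proof}
It suffices to show that the distance tends to $0$ along every sequence with $\sigma^2/(1+\tau)\to\infty$. Passing to subsequences, we have two cases.

1) Let $\sigma/(1+\tau)$ be bounded. Then $\tau\to\infty$, $\sigma^2/\tau\to\infty$ and $\sigma=o(\tau^{3/2})$. By Theorem~\ref{thm:quiet}, in both systems all spike trains are empty with probability tending to one.

2) Let $\sigma/(1+\tau)\to\infty$. For each neuron put $\widetilde X_t=X_t+\int_0^t(A_r-\vartheta)\,dr$. Then $dV_t=\vartheta\,dt+d\widetilde X_t-F\,dt$, and
\[
d\widetilde X_t=-\tau\widetilde X_t\,dt+\sigma(dW_t+u_t\,dt),\qquad
u_t=\frac1\sigma\Big(A_t-\vartheta+\tau\int_0^t(A_r-\vartheta)\,dr\Big).
\]
On $[0,T]$ we have $|u_t|\le2\bar A(1+\tau T)/\sigma$. Girsanov's theorem removes these $N$ drifts and leaves the initial law unchanged. Under the new measure the processes $(V,n,m,h,\widetilde X)$ are independent stationary neurons. By Pinsker's inequality, the distance in question is at most $\bar A(1+\tau T)\sqrt{NT}/\sigma$, which tends to $0$.
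\end{proof}

Thus an interaction can switch a stationary neuron between quiet behaviour and regular spiking within a given time only if $\tau\ge\sigma^2/C-1$. The order $1+\tau$ in Theorem~\ref{thm:circuit} cannot be lowered.

\begin{proposition}\label{prop:weak}
Suppose that $\sigma^2/(1+\tau)\to0$.
\begin{enumerate}[a)]
\item Compare the neuron with the solution of \eqref{eq:HH} without the term $dX_t$, for the same input and the same initial values $(V_0,n_0,m_0,h_0)$. The differences of the gating variables tend to $0$ in probability, uniformly on $[0,T]$.
\item If $\bar A$ is large enough and $T\ge13+\delta_0$, there are two deterministic inputs for which the total variation distance between the laws of the spike trains tends to $1$.
\end{enumerate}
\end{proposition}

\begin{proof}
a) The process $Y_t=\int_{-\infty}^te^{-(t-r)}\,dX_r$ is stationary, centred and Gaussian, with variance $\sigma^2/(2(1+\tau))\to0$. The difference $Z=V-Y$ satisfies $\dot Z=A+Y-F(Z+Y,n,m,h)$. As in Lemma~\ref{lem:K},
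\[
|Z_t|\le C+C\int_{-\infty}^te^{-0.3(t-r)}|Y_r|\,dr .
\]
So $|Z|\le C+1$ on $[0,T]$ with probability tending to one. On this event $(Z,n,m,h)$ solves the noiseless equations up to an additive error bounded by $C'(e^{|Y_t|}-1)$. The expected integral of this bound tends to $0$, and $Z_0-V_0\to0$ in probability. Gronwall's lemma gives the claim.

b) By the same estimate, with probability tending to one $|V_0|$ is bounded by a constant depending only on $\vartheta$. Consider the noiseless equations from such a state, with $\bar A$ large. Under the input $-\bar A$ we have $\dot V\le-\bar A/2$ as long as $V\ge-\bar A/400$, while $V\ge-4\bar A$ always. Hence $V\le-\bar A/400$ from time $1/2$ on, and $h-m\ge1/2$ from time $1$ on.

As second input, take the one which switches from $-\bar A$ to $\bar A$ at time $2+\delta_0$. After the switch, $\dot V\ge\bar A/2$ as long as $V\le\bar A/400$. Hence $V\ge\bar A/400$ from time $11+\delta_0$ on, and $m-h\ge1/2$ at time $13+\delta_0$. By a), the probability of a spike in $[1,T]$ tends to $0$ for the first input and to $1$ for the second.
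\end{proof}

\section{Appendix: proof of Lemma~\ref{lem:ou}}\label{app:ou}

We use Proposition~\ref{prop:const}~a), whose proof does not depend on this lemma. Recall that hitting times of points by $\xi$ have exponential tails, both from a fixed point and from the stationary law.

a) Cut the path at the successive returns to $b$ which follow a visit to $b+1$. Apart from an initial piece, the cycles are i.i.d., and on each cycle $f_u$ is a function of that cycle. The integrals of $1+|\xi|$ over a cycle and over the initial piece have all moments. The integral of $f_u-Ef_0$ over a cycle is centred. Up to an exponentially small probability, at most $Cu$ cycles meet $[0,u]$. The inequalities of Doob and Rosenthal bound the maximum of the first $Cu$ partial sums by $O(\sqrt u)$ in every $L^p$. Markov's inequality and a union bound control the incomplete cycles.

b) The first two assertions follow from Gaussian tail bounds for the supremum on unit intervals and for the oscillation on intervals of length $2/\tau$. For the third, the probability of staying above $b$ for a time $\frac12\log^2\tau$ is at most $Ce^{-c'\log^2\tau}$, for some $c'>0$. In each case a union bound over polynomially many intervals concludes.

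c) 1) Let $\zeta=\inf\{v\ge0:\xi_v\le b\}$. By reversibility, $J^b_0$ has the law of $\int_0^\zeta(\xi_v-b)\,dv$. For $0<k<c(b)$ we obtain
\[
Ee^{kJ_0^b}=1+k\int_0^\infty E\Big[(\xi_v-b)\,e^{k\int_0^v(\xi_r-b)\,dr};\ v<\zeta\Big]\,dv .
\]
The Feynman-Kac semigroup appearing here acts on $L^2((b,\infty),\varphi)$. By \eqref{eq:c}, its quadratic form satisfies
\[
\int f'^2\varphi-k\int(x-b)f^2\varphi\ \ge\ \Big(1-\frac k{c(b)}\Big)\lambda_b\int f^2\varphi ,
\]
where $\lambda_b>0$ is the lowest Dirichlet eigenvalue on $(b,\infty)$. The norm of the semigroup thus decays exponentially, and $Ee^{kJ_0^b}<\infty$. By b), w.o.p.\ $J^b_v\le J^b_{\lfloor v\rfloor}+o(\log\tau)$ on $[0,u]$. Markov's inequality and a union bound over the integers give the upper bound.

2) Assume $\theta c(b)<\rho$. Let $c_L$ be the infimum \eqref{eq:c} over $C_c^\infty(b,L)$, and fix $L>b+1$ so large that $\theta c_L<\rho$. The corresponding Sturm-Liouville eigenfunction $f$ is positive on $(b,L)$, vanishes at both ends, and solves $f''-xf'+c_L(x-b)f=0$. Start $\xi$ at $b+1$, and stop
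\[
f(\xi_v)\exp\Big(c_L\int_0^v(\xi_r-b)\,dr\Big)
\]
when $\xi$ leaves $(b,L)$ or the integral reaches $1+\theta\log\tau$. This is a bounded martingale. So the integral reaches that value before $\xi$ hits $b$ with probability at least
\[
\frac{f(b+1)}{\max f}\,e^{-c_L}\,\tau^{-\theta c_L}.
\]
For some $c'>0$, w.o.p.\ the first $\lfloor c'u\rfloor$ cycles from a) are completed by time $u$. They provide independent trials of this kind. Since $u\,\tau^{-\theta c_L}$ grows like a positive power of $\tau$, w.o.p.\ one of them succeeds. \qed

\section{Appendix: proof of Proposition~\ref{prop:const}}\label{app:const}

1) \emph{The function $c$.} Substitute $\psi(x)=(f\sqrt\varphi)(x+b)$ in \eqref{eq:c}. This gives
\[
c(b)=\inf_\psi\frac{\langle\psi,\mathcal H_b\psi\rangle}{\int x\psi^2},\qquad
\mathcal H_b=-\frac{d^2}{dx^2}+\frac{(x+b)^2}4-\frac12 ,
\]
on $(0,\infty)$ with a Dirichlet condition. The operator $\mathcal H_b-kx$ has compact resolvent. Its lowest eigenvalue is simple, hence analytic in $(b,k)$ \cite[Chapter VII]{Ka}. This eigenvalue is positive at $k=0$, has a negative derivative in $k$, and tends to $-\infty$. Its only zero is $k=c(b)$, so a) follows from the implicit function theorem.

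Let $\psi$ be the corresponding eigenfunction with $\int\psi^2=1$. Put $M=\int x\psi^2$ and $S=M+b$. First order perturbation theory and the eigenvalue equation give
\[
c'(b)=\frac S{2M},\qquad
c(b)M=\frac{S^2}4+\Big[\int\psi'^2+\frac14\int(x-M)^2\psi^2-\frac12\Big].
\]
In particular $c$ is strictly increasing on $[0,\infty)$. The lowest eigenvalue of $-d^2/dx^2+x^2/4$ is $1/2$ on the line, and $3/2$ on the half-line with a Dirichlet condition. So the bracket is at least $0$, and also at least $1-M^2/4$. Hence
\begin{equation}\label{eq:cM}
4c(b)M\ge S^2+(4-M^2)^+ .
\end{equation}
For $b\ge0$ the right side is at least $(2+\min(b,1))S$. This is clear for $M\ge2$. On $0\le M\le2$ the difference is affine in $M$. It is nonnegative at $M=2$, and at least $b^2-3b+4>0$ at $M=0$. We conclude that
\begin{equation}\label{eq:logc}
\frac{c'(b)}{c(b)}\le\frac2{2+\min(b,1)},\qquad b\ge0 .
\end{equation}

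2) \emph{The function $\Psi$.} Let $\zeta$ be the age at time $0$ of the current excursion above level $0$. We claim that for $b\ge0$
\begin{equation}\label{eq:Psi}
\Psi(a,b)=E\Big[\gamma(aJ^0_0)\,\xi_0^+\exp\Big(-\frac{b^2}2-\frac b2(\xi_0+J_0^0)-\frac{b^2}4\zeta\Big)\Big].
\end{equation}
To see this, run $y_v=\xi_{-v}-b$ from $y_0>0$ until the time $\zeta$ at which it hits $0$. Take as reference measure $\sqrt2$ times a Brownian motion, with $y_0$ distributed according to Lebesgue measure. By reversibility, Girsanov's theorem and It\^o's formula, the stopped path has density
\[
\frac1{\sqrt{2\pi}}\exp\Big(-\frac{(y_0+b)^2+b^2}4+\frac\zeta2-\frac14\int_0^\zeta(y_v+b)^2\,dv\Big).
\]
Dividing by the same expression for $b=0$ gives \eqref{eq:Psi}.

Thus $\Psi$ is positive and continuous, strictly increasing in $a$ and decreasing in $b$. It is continuously differentiable for $a,b>0$. Moreover
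\[
\Psi(a,9/4)\le156\,E(\xi_0-9/4)^+<156\cdot0.0043<0.3\cdot9/4 .
\]
This proves b), and shows that $b_a$ is strictly increasing in $a$.

3) \emph{The inequality $x\gamma'(x)\le3\gamma(x)$.} Put $p=1-e^{-x}$ and $q=1-e^{-x/10}\le p$. We have $(x/10)e^{-x/10}\le q$. Comparing derivatives shows $p-xe^{-x}\ge p^2/2$. Therefore
\[
3\gamma(x)-x\gamma'(x)\ge360p^2(p-xe^{-x})-36q^4\ge180p^4-36q^4\ge0 .
\]

4) \emph{The function $\Theta(b)=\Psi(c(b),b)/b$ is strictly decreasing on $(0,\infty)$.} Differentiate \eqref{eq:Psi} along $a=c(b)$, and drop the negative terms coming from $J_0^0$ and $\zeta$ in the exponent. With \eqref{eq:logc} and step 3) we obtain
\begin{equation}\label{eq:Theta}
\frac{\Theta'(b)}{\Theta(b)}\le\frac6{2+\min(b,1)}-b-\frac1b-\frac{\bar y}2 .
\end{equation}
Here $\bar y>0$ is the mean of the probability density on $(0,\infty)$ proportional to
\[
y\,\varphi(y+b)\,E\big[\gamma(c(b)J^b_0)\mid\xi_0=b+y\big].
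\]
For $b\ge1$ the right side of \eqref{eq:Theta} is negative, since $b+1/b\ge2$. For $b<1$,
\[
\frac6{2+b}-b-\frac1b=\frac{2(1-b)}{2+b}-\frac{(1-b)^2}b\le(1-b)-(1-b)^2\le\frac14 .
\]
The conditional expectation above increases with $y$, because solutions driven by the same Brownian motion stay ordered. For $b<1$ the ratio $\varphi(y+b)/\varphi(y+1)$ increases too. With $\bar\Phi(1)=P(\xi_0>1)$, it follows that
\[
\bar y\ge\frac{\int_0^\infty y^2\varphi(y+1)\,dy}{\int_0^\infty y\,\varphi(y+1)\,dy}
=\frac{2\bar\Phi(1)-\varphi(1)}{\varphi(1)-\bar\Phi(1)}>0.9 .
\]
So the right side of \eqref{eq:Theta} is negative for $b<1$ as well.

5) \emph{Uniqueness of the transition.} We have $\Theta(0+)=\infty$ and $\Theta(9/4)<0.3$. Hence $\Theta(b_*)=0.3$ for exactly one $b_*>0$, and $b_*<9/4$. Put $a_*=c(b_*)$. Then $b_{a_*}=b_*$ and $\chi(a_*)=1$. If $a<a_*$, then $b_a<b_*$, so
\[
\Psi(c(b_a),b_a)>0.3\,b_a=\Psi(a,b_a).
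\]
This means $c(b_a)>a$. For $a>a_*$ all inequalities are reversed.

6) \emph{Numerical bounds.} At $b=0$, \eqref{eq:cM} gives $4c(0)M\ge\max(M^2,4)\ge2M$. So $a_*>c(0)\ge1/2$. The test function $\psi(x)=xe^{-x^2/4}$ gives
\[
c(b)\le\sqrt{\pi/8}\,\Big(1+\frac{b^2}4\Big)+\frac b2 ,
\]
so $a_*<c(9/4)<2.545$. Multiplying by $10\sqrt2$ yields $7<\kappa<36$. \qed

\end{document}
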